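\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\title{Improved mean matrix estimators in high-dimensional data\\ without normality, and a dimension barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a $p\times q$ mean matrix from $N$ observations under invariant quadratic loss, when the $Nq$ error columns are independent and identically distributed, and both their covariance and their distribution are unknown. For normal errors, the sample mean is known to be inadmissible in arbitrarily high dimension. We obtain three finite-sample results on what remains true without normality. First, assuming only a finite nonsingular covariance, we construct an estimator that dominates the sample mean whenever $N\ge2$, $q\ge4$ and $p\le cNq$. Here $c$ is an absolute constant, which can be taken arbitrarily close to one for large $q$. Second, we prove that a restriction on the dimension is unavoidable: if $p>(Nq)^3$, the sample mean is admissible, and is the only minimax estimator, over the error laws that have a density. Third, we show that a known kurtosis bound $\kappa$ removes this barrier. A cross-fitted estimator then dominates the sample mean for every $p$, provided that $N\ge2$, $q\ge6$ and $Nq\ge C\kappa\log\kappa$. If, in addition, the effective rank of the covariance is known to be at least $r\ge3$ and $Nq\ge C\kappa\log(\kappa r)$, two columns suffice. One column does not suffice when $\kappa>3$ and $r<p-1$.
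\end{abstract}

\section{Introduction}\label{sec:intro}

Starting from the work of \citet{FN}, we consider the estimation of a $p\times q$ mean matrix from $N$ matrix-valued observations whose error columns share an unknown covariance matrix. The loss is the invariant quadratic loss, which measures errors in the metric of that unknown matrix. For normal errors and a nonsingular sample covariance, improvements on the sample mean go back to \citet{JS} in the vector case; for the matrix case see \citet{Konno}. \citet{CW} showed that improvement is still possible when the sample covariance is singular, however large $p$ may be. Matrix versions are given by \citet{TK} and \citet{FN}. The latter authors also point out that the rank of the sample covariance, multiplied by $q$, must exceed two in the proof.

These results are motivated by genomic, financial and imaging data, which are seldom normal. Yet their proofs rest on two integration-by-parts identities and on the independence of the sample mean and the sample covariance. It is thus natural to ask whether the improvement comes from high dimension or from normality.

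The literature that we know leaves this question unanswered. Exact dominance with unknown covariance extends to jointly elliptical errors \citep{FSW}, but such errors are independent only when they are normal. The non-normal results of \citet{Shinozaki}, \citet{Xu} and \citet{Fathi} concern ordinary squared error, and require known moments, symmetry or other regularity of the noise. Those of \citet{Ullah}, \citet{Wang} and \citet{Bodnar} are asymptotic, and the risk bounds of \citet{Blanchard} contain remainder terms.

We go beyond the normal theory in three ways. Write $M=Nq$ for the number of error columns. First, for $N\ge2$, $q\ge4$ and $p$ at most a fixed fraction of $M$, we give one estimator that dominates the sample mean for every error law with a finite nonsingular covariance. No symmetry and no further moment is needed (Theorem~\ref{thm:free}). Second, for $p>M^3$, we prove that no estimator can do this. Over the laws with a density, the sample mean is then admissible and uniquely minimax (Theorem~\ref{thm:barrier}). Thus the distribution-free Stein effect, unlike the normal one, disappears in ultra-high dimension. Third, under a kurtosis bound, and for $M$ large enough compared with that bound, we recover dominance for every $p$ (Theorem~\ref{thm:kurt}). This needs six columns for an unrestricted covariance, and two columns when the effective rank is at least three. With a single column, dominance fails even for log-concave laws arbitrarily close to normal (Theorem~\ref{thm:one}). So the step from vectors to matrices, which changes little under normality, is essential without it.

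Several tools are classical. Shrinkage toward the grand mean was suggested by Lindley in the discussion of \citet{Stein62}, and regularized denominators appear in \citet{Stein56}. Our permutation moments are of the kind computed by \citet{Pitman} and \citet{Hoeffding}. The use of rare, remote observations to defeat a procedure goes back to \citet{BS}. In Theorem~\ref{thm:barrier} we combine it with a hidden noise component and with Markov's inequality for polynomials.

Section~\ref{Sec:fundamental} describes the model and states three preliminary propositions. Section~\ref{Sec:main} contains the main results, and Section~\ref{sec:conclusion} indicates what is left open. The remaining proofs are in Appendices~\ref{sec:appA} and~\ref{sec:appB}.

\section{Statistical model and some fundamental results}\label{Sec:fundamental}

For matrices $A$ and $B$, let $\langle A,B\rangle=\tr(A^\top B)$ and $\|A\|^2=\langle A,A\rangle$. For a positive definite $\Omega$, let $\langle A,B\rangle_\Omega=\tr(A^\top\Omega B)$ and $\|A\|_\Omega^2=\langle A,A\rangle_\Omega$. The letter $C$ denotes a positive absolute constant that may change from line to line. We put $0/0=0$. An estimator is any Borel function of the full data.

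\begin{assumption}\label{ass:model}
We observe $p\times q$ matrices $W^{(1)},\dots,W^{(N)}$. Column $j$ of $W^{(i)}$ is $W^{(i)}_j=\theta_j+\epsilon_{ij}$. The $M=Nq$ vectors $\epsilon_{ij}$ are independent and have a common unknown law $P$, with mean zero and finite positive definite covariance matrix $\Xi$.
\end{assumption}

Assumption~\ref{ass:model} holds throughout. When $P$ is normal, it is the sampling plan of \citet{FN}. Let
\[
X=\frac1N\sum_{i=1}^NW^{(i)},\qquad S=\sum_{i=1}^N(W^{(i)}-X)(W^{(i)}-X)^\top,\qquad \Sigma=\Xi/N,\qquad \Omega=\Xi^{-1}.
\]
The risk of an estimator $\delta$ of $\theta=(\theta_1,\dots,\theta_q)$ is
\[
\cR(\delta;\theta,P)=\E\tr\{(\delta-\theta)^\top\Sigma^{-1}(\delta-\theta)\}=N\,\E\|\delta-\theta\|_\Omega^2 .
\]
In particular, $\cR(X;\theta,P)=pq$ for all $\theta$ and $P$.

Let $\cP$ be the set of all laws allowed by Assumption~\ref{ass:model}. Let $\cP_0$ consist of those that have a Lebesgue density and moments of all orders. For $\kappa\ge3$ and $r\ge1$, let $\cP(\kappa,r)$ consist of the laws in $\cP$ such that
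\begin{equation}\label{eq:class}
\E(v^\top\epsilon)^4\le\kappa\,(v^\top\Xi v)^2\quad\text{for all }v\in\R^p,\qquad\text{and}\qquad \tr\Xi\ge r\,\lambda_{\max}(\Xi).
\end{equation}
The ratio $\tr\Xi/\lambda_{\max}(\Xi)$ is the effective rank. The choice $r=1$ leaves $\Xi$ unrestricted.

For the next two propositions, suppose that $N\ge2$ and $q\ge4$. Let $H=I_q-\mathbf 1\mathbf 1^\top/q$, and put
\[
e=\sqrt N(X-\theta)H,\qquad B=ee^\top,\qquad T=S+B,\qquad \rho=\frac{q-1}{M-1},\qquad \Delta=B-\rho T .
\]
Note that $3/(4N)\le\rho\le1/2$. The matrix $T$ is the sum of squares and products of the $M$ errors about their overall mean, so it does not depend on their order.

Let $\E_*$ be the average over the $M!$ assignments of the given error vectors to the cells $(i,j)$. Let $\E_\circ$ be the average over the $q!$ relabellings of the groups $\{\epsilon_{1j},\dots,\epsilon_{Nj}\}$; these leave $S$ and $B$ unchanged. We have $\E=\E\,\E_*$ and $\E_*=\E_*\E_\circ$.

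\begin{proposition}\label{prop:perm}
Suppose that $N\ge2$ and $q\ge4$. Then the following hold.

\noindent$(i)$ $\E_*\Delta=0$ and
\[
\E_*\|\Delta\|_\Omega^2\le\rho(1-\rho)\frac{M-1}{M(M-3)}\left\{\tr T\,\tr(\Omega T)+\|T\|_\Omega^2\right\}.
\]
$(ii)$ For every positive semi-definite $Q$,
\[
\E_*\{\tr(Q\Delta)\}^2\le\frac{3\rho}{M}\{\tr(QT)\}^2,\qquad \E_*\{\tr(QB)\}^2\le2\rho^2\{\tr(QT)\}^2 .
\]
$(iii)$ If the $p\times q$ matrices $F_1,F_2$ have zero row sums and are unchanged by relabelling, then
\[
\E_\circ\langle F_1,e\rangle=0,\qquad \E_\circ\big[\langle F_1,e\rangle\langle F_2,e\rangle\big]=\frac{\tr(F_1^\top BF_2)}{q-1}.
\]
\end{proposition}

The next result is where independence enters the proof of Theorem~\ref{thm:free}. It needs no moment beyond the second.

\begin{proposition}\label{prop:iid}
Suppose that $N\ge2$ and $q\ge4$. Fix $t\ge0$, and let $D=t^2+\tr T$ and $\alpha=\E[\|T\|_\Omega^2/D]$. Then
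\[
\frac{(M-1)^2\tr\Xi}{t^2+(M-1)\tr\Xi}\le\alpha<\infty,\qquad
\E\left[\frac{\tr T\,\tr(\Omega T)}{D}\right]\le\left(1+p\,\frac{M-2}{M-3}\right)\alpha .
\]
\end{proposition}

Finally, the following form of Bessel's inequality provides bounds that do not involve $p$.

\begin{proposition}\label{prop:bessel}
If the random vector $z$ has mean zero and covariance $\Xi$, then $\|\E[zF^\top]\|_\Omega^2\le\E\|F\|^2$ for every square integrable random vector $F$.
\end{proposition}

These three propositions are proved in Appendix~\ref{sec:appA}.

\section{Main results}\label{Sec:main}

We begin with dominance over the whole class $\cP$. Consider the estimator
\begin{equation}\label{eq:est1}
\delta_a=X-a\,\frac{SXH}{\tr S+N\|XH\|^2}.
\end{equation}
It shrinks the columns of $X$ toward their average, and involves no matrix inversion.

\begin{theorem}\label{thm:free}
There is an absolute constant $C_1$ with the following property. Suppose that $N\ge2$, $q\ge4$ and
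\[
\eta:=1-\frac{2}{q-1}-\frac pM-C_1\sqrt{\frac{p}{qM}}>0 .
\]
If $0<a\le\eta/(200N)$, then for every $\theta$ and every $P\in\cP$,
\[
\cR(\delta_a;\theta,P)\le pq-\frac{a\eta}{2N}\cdot\frac{(M-1)^2}{M-1+N\|\theta H\|^2/\tr\Xi}<pq .
\]
\end{theorem}

\begin{proof}
Put $d=q-1$, $\vartheta=\sqrt N\theta H$, $t=\|\vartheta\|$ and $x=\sqrt NXH=\vartheta+e$. Also put
\[
h=\tr S,\qquad u=2\langle\vartheta,e\rangle,\qquad D=t^2+\tr T,\qquad \Phi=\langle Sx,e\rangle_\Omega .
\]
Then $\|x\|^2+h=D+u$. Since $Sx$ has zero row sums, the loss of $\delta_a$ minus the loss of $X$ equals
\begin{equation}\label{eq:diff}
-2a\,\frac{\Phi}{D+u}+a^2\,\frac{\|Sx\|_\Omega^2}{(D+u)^2}.
\end{equation}
We shall use
\begin{equation}\label{eq:basic}
\|Sx\|_\Omega\le\|S\|_\Omega\|x\|,\qquad \|S\|_\Omega^2\le h\tr(\Omega S).
\end{equation}
In particular, the last ratio in \eqref{eq:diff} is at most $\tr(\Omega S)/4$, so the risk is finite.

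\emph{Step 1: averaging over assignments.} Let
\[
\cA=\|T\|_\Omega^2,\qquad \cB=\tr T\,\tr(\Omega T)/M,
\]
so that $\cA\le M\cB$. If $T=0$, then \eqref{eq:diff} vanishes. Otherwise, divide $\vartheta$ and the errors by $(\tr T)^{1/2}$, and multiply $\Omega$ by $\tr T$. This changes neither \eqref{eq:diff} nor $\cA/D$ nor $\cB/D$. So in this step we assume that $\tr T=1$.

Write $b=\tr B=1-h$. We have $\rho M\le2d$ and $S=(1-\rho)T-\Delta$. Proposition~\ref{prop:perm} gives
\begin{equation}\label{eq:Delta}
\E_*\|\Delta\|_\Omega^2\le\rho(1-\rho)\frac{M-1}{M-3}\Big(\cB+\frac{\cA}{M}\Big)\le3\rho\cB,\qquad \E_\circ u=0,\qquad \E_\circ u^2\le\frac{4bt^2}{d}.
\end{equation}
We start from the identity
\begin{equation}\label{eq:expand}
\frac1{D+u}=\frac1D-\frac u{D^2}+\frac{u^2}{D^2(D+u)},
\end{equation}
and note that $D$ does not depend on the assignment. Now $\Phi=\tr(B\Omega S)+\langle\Omega S\vartheta,e\rangle$, and
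\[
\E_*[B\Omega S]=\rho(1-\rho)T\Omega T-\E_*[\Delta\Omega\Delta].
\]
Therefore, by Proposition~\ref{prop:perm}$(iii)$,
\begin{equation}\label{eq:twoterms}
\E_*\Phi=\rho(1-\rho)\cA-\E_*\|\Delta\|_\Omega^2,\qquad
\E_*[\Phi u]=\frac2d\,\E_*\tr(\vartheta^\top B\Omega S\vartheta)\le\frac2d\,\rho(1-\rho)\cA\,t^2 .
\end{equation}

Consider the last term of \eqref{eq:expand}. By \eqref{eq:basic}, $|\Phi|/(D+u)\le\|S\|_\Omega\|e\|_\Omega/(2\sqrt h)$. This bound is unchanged by relabelling. Hence
\[
\E_*\frac{|\Phi|\,u^2}{D^2(D+u)}\le\frac{2}{dD}\,\E_*\left[b\,\|e\|_\Omega\frac{\|S\|_\Omega}{\sqrt h}\right].
\]
The quantity in brackets never exceeds $\tr(\Omega T)=M\cB$. The event $\{h<1/4\}$ implies $b-\rho>1/4$, so by Proposition~\ref{prop:perm}$(ii)$ it has probability at most $48\rho/M$. It therefore contributes at most $48\rho\cB$ to the expectation.

On the complementary event, $\|S\|_\Omega/\sqrt h\le2(\sqrt{\cA}+\|\Delta\|_\Omega)$. Since $\|e\|_\Omega^2=\tr(\Omega B)$ and $b\le1$, the Cauchy--Schwarz inequality and Proposition~\ref{prop:perm} give
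\begin{align*}
\E_*[b\|e\|_\Omega]&\le(2\rho^2\cdot\rho M\cB)^{1/2}\le2\rho\sqrt{d\cB},\\
\E_*[b\|e\|_\Omega\|\Delta\|_\Omega]&\le\big(\E_*[b\tr(\Omega B)]\;\E_*\|\Delta\|_\Omega^2\big)^{1/2}\le(2\rho^2M\cB\cdot3\rho\cB)^{1/2}\le\rho\sqrt{12d}\,\cB .
\end{align*}
Combining these bounds with \eqref{eq:Delta}--\eqref{eq:twoterms}, we get
\begin{equation}\label{eq:cross}
\E_*\frac{\Phi}{D+u}\ge\frac{\rho(1-\rho)}{D}\left\{\Big(1-\frac2d\Big)\cA-\frac{M-1}{M-3}\Big(\cB+\frac{\cA}{M}\Big)-\frac{C}{\sqrt d}\big(\sqrt{\cA\cB}+\cB\big)\right\}.
\end{equation}
For the quadratic term, use \eqref{eq:basic}--\eqref{eq:expand} and $D+u\ge h$. This gives
\begin{equation}\label{eq:cost}
\E_*\frac{\|Sx\|_\Omega^2}{(D+u)^2}\le\E_*\frac{\|S\|_\Omega^2}{D+u}
\le\frac1D\,\E_*\left[\|S\|_\Omega^2+\frac{4b}{d}\,\frac{\|S\|_\Omega^2}{h}\right]\le\frac{\cA+10\cB}{D}.
\end{equation}

\emph{Step 2: averaging over the errors.} Return to the original scale, and let $\alpha=\E[\cA/D]$. The hypothesis $\eta>0$ implies $p<M$. By Proposition~\ref{prop:iid}, $\E[\cB/D]\le\gamma\alpha$, where $\gamma=(p+3)/M\le4p/M$. Hence $\E[\sqrt{\cA\cB}/D]\le\sqrt\gamma\,\alpha$.

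Since $1/M\le\sqrt{p/(qM)}$, the expectation of \eqref{eq:cross} is at least $\rho(1-\rho)\eta\alpha$ once $C_1$ is large enough. The expectation of \eqref{eq:cost} is at most $41\alpha$. Also, $2\rho(1-\rho)\ge3/(4N)$. Therefore
\[
\cR(\delta_a;\theta,P)-pq\le-a\alpha\Big(\frac{3\eta}{4N}-41a\Big)\le-\frac{a\eta\alpha}{2N}.
\]
The lower bound on $\alpha$ in Proposition~\ref{prop:iid} completes the proof.
\end{proof}

\begin{corollary}\label{cor:free}
Let $N\ge2$. For a suitable $a$ that depends only on $(p,q,N)$, the estimator $\delta_a$ has smaller risk than $X$ at every $\theta$ and every $P\in\cP$ in each of the following cases.

\noindent$(i)$ $q\ge4$ and $p\le cM$, where $c>0$ is an absolute constant.

\noindent$(ii)$ $p\le(1-\varepsilon)M$ and $q\ge q_0(\varepsilon)$, where $\varepsilon>0$ is arbitrary.
\end{corollary}

\begin{proof}
In both cases $\eta>0$, if $c$ is small enough or $q_0(\varepsilon)$ is large enough.
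\end{proof}

For $N=2$ and $p>q$, the matrix $S$ is singular, so Part~$(ii)$ reaches into the setting of \citet{FN}. Under normality no upper bound on $p$ is needed. Our second main result shows that, without normality, one is needed for every estimator.

\begin{theorem}\label{thm:barrier}
Suppose that $p>M^3$. If an estimator $\delta$ satisfies
\begin{equation}\label{eq:minimax}
\cR(\delta;\theta,P)\le pq\qquad\text{for all }\theta\text{ and all }P\in\cP_0,
\end{equation}
then $\delta=X$ Lebesgue almost everywhere. Hence $X$ is admissible, and is the unique minimax estimator up to null sets, over $\cP_0$ and over any larger class of laws in $\cP$ that have densities.
\end{theorem}

The proof rests on two lemmas. Number the cells $i=1,\dots,M$, let $j(i)$ be the column of cell $i$, and let $W_i\in\R^p$ be its observation. Let $\mathcal N$ be the set of absolutely continuous, compactly supported laws on $\R^M$. Given random vectors $\beta_1,\dots,\beta_M\in\R^M$, we shall evaluate $\delta$ at the artificial data
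\begin{equation}\label{eq:artificial}
W_i=\vartheta_{j(i)}+V\beta_i ,
\end{equation}
where $\vartheta\in\R^{p\times q}$ and $V\in\R^{p\times M}$ have independent standard normal entries and are independent of everything else.

The first lemma comes from adding to \eqref{eq:artificial} a noise that is too small to be detected, but which carries $p-M$ of the $p$ dimensions of the loss. Its proof is in Appendix~\ref{sec:appB}.

\begin{lemma}\label{lem:reduce}
Suppose that $p>M$ and that \eqref{eq:minimax} holds. Then there are Borel functions $\gamma_{ij}$ of the data such that, almost everywhere,
\begin{equation}\label{eq:weights}
\delta_j=\sum_{i=1}^M\gamma_{ij}W_i,\qquad \sum_{i:\,j(i)=l}\gamma_{ij}=1\{l=j\}\quad(1\le j,l\le q).
\end{equation}
Moreover, let $(\beta_i,v_i)$, $i\le M$, be independent and identically distributed pairs. Suppose that $\beta_i$ has a law in $\mathcal N$ with mean $\bar\beta$ and covariance $\Gamma$, and that $v_i>0$ is bounded with mean one. Put $\gamma_i=(\gamma_{i1},\dots,\gamma_{iq})$, evaluated at \eqref{eq:artificial}. Then
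\begin{equation}\label{eq:star}
(p-M)\,\E\sum_iv_i\|\gamma_i\|^2+\E\sum_j\Big\|\sum_i\gamma_{ij}(\beta_i-\bar\beta)\Big\|_{\Gamma^{-1}}^2\le\frac{pq}{N}.
\end{equation}
\end{lemma}

For $\nu,\nu'\in\mathcal N$, let $\E^{\nu',\nu}_i$ denote expectation when the $\beta$'s are independent, $\beta_i$ has law $\nu'$, and the others have law $\nu$. Define
\[
\Psi(\nu',\nu)=\sum_{i=1}^M\E_i^{\nu',\nu}\|\gamma_i\|^2-\frac qN,\qquad
\Lambda=\max\Big\{0,\ \sup_{\nu,\nu'\in\mathcal N}\big(-\Psi(\nu',\nu)\big)\Big\}\le\frac qN .
\]
Thus $\Lambda$ measures how much $\delta$ can gain by giving less weight to an unusual observation.

Apply \eqref{eq:star} to the law $(\nu+\nu')/2$ with $v_i=1$. This shows that
\begin{equation}\label{eq:apriori}
\E\sum_i\|\gamma_i\|^2\le\frac{2^Mpq}{N(p-M)}\quad\text{when the $\beta_i$ are independent, each with law $\nu$ or $\nu'$.}
\end{equation}
In particular, $\Psi$ is finite. Let $\gamma^0_{ij}=1\{j(i)=j\}/N$ be the weights of the sample mean. By \eqref{eq:weights}, $\sum_i\|\gamma_i\|^2=q/N+\|\gamma-\gamma^0\|^2$. Hence
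\begin{equation}\label{eq:diag}
\Psi(\nu,\nu)=\E\|\gamma-\gamma^0\|^2\ge0 .
\end{equation}

\begin{lemma}\label{lem:inflate}
Under the conditions of Lemma~\ref{lem:reduce}, let $\nu,\nu'\in\mathcal N$, and suppose that $\nu'$ has a bounded density with respect to $\nu$. Then $\Psi(\nu',\nu)\le M\Lambda/(p-M)$.
\end{lemma}

\begin{proof}
Let $v=d\nu'/d\nu$. Since $\Psi$ is affine in its first argument, we may assume that $v>0$: replace $\nu'$ by $(1-s)\nu'+s\nu$, and let $s\downarrow0$ at the end.

Let $\mu_R$ be the uniform law on the centred ball of radius $R$ in $\R^M$, and let $\sigma_R^2I_M$ be its covariance. Fix $\omega\in(0,1)$. We apply \eqref{eq:star} to the following pairs. With probability $1-\omega$, draw $\beta_i$ from $\nu$ and put $v_i=v(\beta_i)$. With probability $\omega$, draw $\beta_i$ from $\mu_R$, put $v_i=1$, and call the cell an outlier. As $R\to\infty$, we have $\bar\beta=O(1)$ and $\Gamma=\omega\sigma_R^2I_M+O(1)$.

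In the first term of \eqref{eq:star}, keep only the event that there is no outlier. That term is then at least
\[
(p-M)(1-\omega)^M\{\Psi(\nu',\nu)+q/N\}.
\]
In the second term, keep only the events with exactly one outlier. That term is then at least
\begin{equation}\label{eq:oneoutlier}
(1-\omega)^{M-1}\,\frac{1+o(1)}{\sigma_R^2}\sum_i\E_i^{\mu_R,\nu}\sum_j\|\gamma_{ij}\beta_i+z_{ij}\|^2,
\qquad z_{ij}=\sum_{l\ne i}\gamma_{lj}\beta_l-\bar\beta .
\end{equation}
By \eqref{eq:apriori} and the compact support of $\nu$, the $z_{ij}$ are bounded in $L^2$, uniformly in $R$. The law $\tilde\mu_R(dy)=\|y\|^2\mu_R(dy)/(M\sigma_R^2)$ belongs to $\mathcal N$. Therefore
\[
\sum_i\E_i^{\mu_R,\nu}\big[\|\gamma_i\|^2\|\beta_i\|^2\big]=M\sigma_R^2\{\Psi(\tilde\mu_R,\nu)+q/N\}\ge M\sigma_R^2(q/N-\Lambda).
\]
By Minkowski's inequality, the lower limit of \eqref{eq:oneoutlier} as $R\to\infty$ is at least $(1-\omega)^{M-1}M(q/N-\Lambda)$. Letting $\omega\downarrow0$, we obtain
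\[
(p-M)\{\Psi(\nu',\nu)+q/N\}+M(q/N-\Lambda)\le pq/N,
\]
which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Put $\varepsilon=M\Lambda/(p-M)$. Take arbitrary $\nu,\nu'\in\mathcal N$, and let $\nu_s=(1-s)\nu+s\nu'$. The function
\[
f(s)=s\{\varepsilon-\Psi(\nu',\nu_s)\}
\]
is a polynomial of degree at most $M$.

For $0<s<1$, both $\nu$ and $\nu'$ have bounded densities with respect to $\nu_s$. By Lemma~\ref{lem:inflate}, both terms on the left of the identity
\[
f(s)+(1-s)\{\varepsilon-\Psi(\nu,\nu_s)\}=\varepsilon-\Psi(\nu_s,\nu_s)
\]
are nonnegative. By \eqref{eq:diag}, the right side is at most $\varepsilon$. Hence $0\le f\le\varepsilon$ on $[0,1]$.

Markov's inequality states that a polynomial $g$ of degree at most $M$ satisfies $\max_{[0,1]}|g'|\le2M^2\max_{[0,1]}|g|$ \citep[Chapter~5]{BE}. Applied to $g=f-\varepsilon/2$, it gives
\[
\varepsilon-\Psi(\nu',\nu)=f'(0)\le M^2\varepsilon .
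\]
Taking the supremum over $\nu$ and $\nu'$, we find
\[
\Lambda\le(M^2-1)\varepsilon=\frac{M^3-M}{p-M}\,\Lambda .
\]
Since $p>M^3$ and $\Lambda$ is finite, this forces $\Lambda=0$.

Lemma~\ref{lem:inflate} with $\nu'=\nu$, together with \eqref{eq:diag}, now shows that $\gamma=\gamma^0$ almost surely. The data \eqref{eq:artificial} have an everywhere positive density, so $\delta=X$ almost everywhere. The last assertion of the theorem follows because $X$ has constant risk $pq$.
\end{proof}

The laws used in this proof have unbounded kurtosis. We next show that a kurtosis bound restores dominance in every dimension. The idea is to shrink each half of the columns using residuals from the other half only.

Suppose that $N\ge2$ and $q\ge2$. From now on, let
\[
d=\lfloor q/2\rfloor,\qquad m=\big\lfloor d\lfloor N/2\rfloor/2\big\rfloor,\qquad
a=\frac{dr}{32(1+\kappa p/m)},\qquad b=L\kappa d,
\]
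where $L\ge1$ is an absolute constant. Consider the two blocks of columns $\{1,\dots,d\}$ and $\{d+1,\dots,2d\}$. For a block $J$, choose by a fixed rule $2m$ of the differences $(W_j^{(2i-1)}-W_j^{(2i)})/\sqrt2$ with $j$ in the other block, and call them $y_1,\dots,y_{2m}$. Put
\[
\hat\Xi=\frac1m\sum_{i=1}^my_iy_i^\top,\qquad \tau=\frac1m\sum_{i=m+1}^{2m}\|y_i\|^2,\qquad \chi=1\{\tr\hat\Xi\le2\tau\}.
\]
The cross-fitted estimator is defined on the block $J$ by
\begin{equation}\label{eq:est2}
\delta^{\mathrm{cf}}_J=X_J-a\,\chi\,\frac{\hat\Xi X_J}{N\|X_J\|^2+b\tau}.
\end{equation}
If $q$ is odd, the last column of $X$ is left unchanged. We need the following estimates, which are proved in Appendix~\ref{sec:appB}.

\begin{lemma}\label{lem:ridge}
Let $P\in\cP(\kappa,r)$ with $\tr\Xi=1$, and suppose that $dr\ge3$. For a block $J$, let $\vartheta=\sqrt N\theta_J$, $e=\sqrt N(X_J-\theta_J)$ and $x=\vartheta+e$. For $\lambda>0$, put
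\[
f(x)=\frac{x}{\|x\|^2+\lambda},\qquad D=\|\vartheta\|^2+\lambda,\qquad F=\E[e\,f(x)^\top].
\]
Then
\begin{align*}
&(i)&&\tr F\ge\frac dD\Big(\frac13-C\sqrt{\kappa d/\lambda}\Big);\\
&(ii)&&\|F\|_\Omega\le\min\Big\{\frac{4d}{D}\Big(1+\sqrt{\kappa d/\lambda}\Big),\ \frac12\sqrt{d/\lambda}\Big\};\\
&(iii)&&\E\|f(x)\|^2\le\min\Big\{\frac4D\Big(1+\frac d\lambda\Big),\ \frac1\lambda\Big\}.
\end{align*}
\end{lemma}

\begin{theorem}\label{thm:kurt}
There are absolute constants $L,C_2,c_2>0$ with the following property. Suppose that $N\ge2$, $q\ge2$, $\lfloor q/2\rfloor r\ge3$ and $M\ge C_2\kappa\log(\kappa r)$. Then for every $p$, every $\theta$ and every $P\in\cP(\kappa,r)$,
\[
\cR(\delta^{\mathrm{cf}};\theta,P)\le pq-\frac{c_2\,r\,q^2}{(1+\kappa p/M)\,(\kappa q+N\|\theta\|^2/\tr\Xi)} .
\]
\end{theorem}

\begin{proof}
By scale equivariance, assume that $\tr\Xi=1$. For $C_2$ large we have $M/20\le m\le M$. Fix a block $J$, and use the notation of Lemma~\ref{lem:ridge} with $\lambda=b\tau$. Put $t=\|\vartheta\|$ and $D_1=t^2+b$.

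The variables $x$, $\hat\Xi$ and $\tau$ are independent. Each $y_i$ has mean zero and covariance $\Xi$, and satisfies \eqref{eq:class} because $\kappa\ge3$. Minkowski's inequality gives $\E\|y_i\|^4\le\kappa$ and $\E\|y_i\|_\Omega^4\le\kappa p^2$. It follows that
\begin{equation}\label{eq:Xihat}
\operatorname{Var}(\tr\hat\Xi)=\operatorname{Var}(\tau)\le\kappa/m,\qquad
\E[\hat\Xi\Omega\hat\Xi]\preceq\Big(1+\frac{\kappa p}{m}\Big)\Xi\preceq\frac{1+\kappa p/m}{r}\,I_p .
\end{equation}
If $Y$ is a bounded random variable, Proposition~\ref{prop:bessel} and convexity give
\begin{equation}\label{eq:bessel2}
\|\E[Y\hat\Xi]\|_\Omega^2\le\frac1m\sum_{i\le m}\|\E[y_i(Yy_i)^\top]\|_\Omega^2\le\E[Y^2\tr\hat\Xi].
\end{equation}

Condition on $\tau$. If $\tau=0$, then \eqref{eq:est2} equals $X_J$. Otherwise, by independence, the conditional risk difference for the block is
\begin{equation}\label{eq:blockdiff}
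-2a\langle G,F\rangle_\Omega+a^2\,\E\big[\chi\|\hat\Xi f(x)\|_\Omega^2\mid\tau\big],\qquad G=\E[\chi\hat\Xi\mid\tau].
\end{equation}

\emph{The case $\tau\ge3/4$.} We have $s\le6(s-1)^2$ for $s\ge3/2$. Hence \eqref{eq:bessel2} with $Y=1-\chi$ gives $\|G-\Xi\|_\Omega^2\le6\kappa/m$. Since $\langle\Xi,F\rangle_\Omega=\tr F$, Lemma~\ref{lem:ridge} yields
\[
\langle G,F\rangle_\Omega\ge\frac dD\Big(\frac13-\frac C{\sqrt L}-C\sqrt{\kappa/m}\Big)\ge\frac d{4D},
\]
once we fix $L$, and then $C_2$, large enough. By \eqref{eq:Xihat} and Lemma~\ref{lem:ridge}$(iii)$, the conditional expectation in \eqref{eq:blockdiff} is at most $8(1+\kappa p/m)/(rD)$. With our choice of $a$, \eqref{eq:blockdiff} is thus at most $-ad/(4D)$.

By Chebyshev's inequality, $\Prob(3/4\le\tau\le2)\ge1/2$, and $D\le2D_1$ on that event. So this case contributes at most $-ad/(16D_1)$ to the risk difference.

\emph{The case $0<\tau<3/4$.} Now \eqref{eq:bessel2} with $Y=\chi$ gives $\|G\|_\Omega\le\sqrt{2\tau}$. In Parts $(ii)$ and $(iii)$ of Lemma~\ref{lem:ridge}, use the first bound if $t^2\ge b$ and the second bound if $t^2<b$. This gives
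\[
|\langle G,F\rangle_\Omega|\le C\sqrt{L\kappa}\,\frac d{D_1},\qquad \tau\,\E[\|f(x)\|^2\mid\tau]\le\frac C{D_1}.
\]
Further, $\chi\|\hat\Xi f(x)\|_\Omega^2\le2\tau\tr(\Omega\hat\Xi)\|f(x)\|^2$ and $\E\tr(\Omega\hat\Xi)=p$. Since $ap\le drm/\kappa$, \eqref{eq:blockdiff} is at most
\[
C\,\frac{ad}{D_1}\Big(\sqrt{L\kappa}+\frac{rm}{\kappa}\Big).
\]
The variables $\|y_i\|^2$ are nonnegative, with mean one and second moment at most $\kappa$. Chernoff's bound and the inequality $\exp(-s)\le1-s+s^2/2$, $s\ge0$, give $\Prob(\tau<3/4)\le\exp\{-m/(32\kappa)\}$. For $C_2$ large, this case therefore contributes at most $ad/(32D_1)$.

Altogether, each block lowers the risk by at least $ad/\{32(b+N\|\theta\|^2)\}$. Substituting the values of $a$, $b$ and $d$ completes the proof.
\end{proof}

The gain in Theorem~\ref{thm:kurt} can be large. Suppose that $r$ is a fixed fraction of $p$, that $\kappa$ is fixed, and that the conditions of the theorem hold. Then the gain at $\theta=0$ is at least of order $q\min(p,M)$.

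This is the largest possible order among estimators for which the columns of $\delta-X$ lie in the range of $S$. That class contains $\delta^{\mathrm{cf}}$ and the estimators of \citet{CW} and \citet{FN}. Indeed, such an estimator leaves unchanged the component of $X-\theta$ that is $\Omega$-orthogonal to the range of $S$. For normal errors, that component alone has risk $q\{p-\operatorname{rank}(S)\}$.

\begin{example}
By Borell's lemma \citep{Borell}, all log-concave laws satisfy the first condition in \eqref{eq:class} with one absolute constant $\kappa$. Take $r=1$. If $N\ge2$, $q\ge6$ and $Nq$ exceeds an absolute constant, then $\delta^{\mathrm{cf}}$ dominates $X$ for every log-concave error law, every covariance matrix and every dimension $p$.
\end{example}

Cross-fitting requires a second column. Our last theorem shows that nothing can replace it.

\begin{theorem}\label{thm:one}
Let $q=1$, $\kappa>3$ and $\varepsilon>0$, and suppose that $r=1$ or $r<p-1$. Let $\mathcal Q$ be the set of log-concave laws in $\cP(\kappa,r)$ that are within total variation distance $\varepsilon$ of a normal law. If $\cR(\delta;\theta,P)\le p$ for all $\theta$ and all $P\in\mathcal Q$, then $\delta=X$ Lebesgue almost everywhere.
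\end{theorem}

The proof is in Appendix~\ref{sec:appB}. It is a continuous analogue of the multinomial result of \citet{OS}, and uses an integration by parts of the type found in \citet{DY}.

\begin{corollary}\label{cor:iff}
Suppose that $\kappa>3$, $3\le r<p-1$, $N\ge2$ and $N\ge C_2\kappa\log(\kappa r)$. Then there is an estimator with smaller risk than $X$ at every $\theta$ and every $P\in\cP(\kappa,r)$ if and only if $q\ge2$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:kurt}, and necessity from Theorem~\ref{thm:one}.
\end{proof}

\begin{example}
Take any estimator from the classes of \citet{CW} or \citet{FN} that differs from $X$ on a set of positive measure. If $q=1$, Theorem~\ref{thm:one} shows that it is worse than $X$ for some $\theta$ and some log-concave law arbitrarily close to normal. If $q$ is arbitrary and $p>M^3$, Theorem~\ref{thm:barrier} shows that it is worse than $X$ for some $\theta$ and some law with moments of all orders. In both cases, no modification other than $X$ itself avoids this.
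\end{example}

\section{Concluding remarks}\label{sec:conclusion}

We have studied the Stein effect under invariant loss when the error distribution is unknown. With only a finite nonsingular covariance and $N\ge2$, it is present for $q\ge4$ and $p\le cNq$, and absent for $p>(Nq)^3$. Under a kurtosis bound, it is present in every dimension when the conditions of Theorem~\ref{thm:kurt} hold. In the setting of Corollary~\ref{cor:iff}, it is present exactly when there are at least two columns.

Some questions remain open. We have not located the transition between $p\approx Nq$ and $p=(Nq)^3$. The cases $q=2,3$ are not covered by Theorem~\ref{thm:free}, and the cases $2\le q\le5$ with $r=1$ are not covered by Theorem~\ref{thm:kurt}. The gain guaranteed by Theorem~\ref{thm:free} is modest, of order $q/N$ at best, and our constants are not optimized. It would also be useful to obtain the gain of Theorem~\ref{thm:kurt} without knowing $\kappa$ and $r$ exactly, although Theorem~\ref{thm:barrier} limits how far this can go.

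\appendix

\section{Proofs of some fundamental results}\label{sec:appA}

\begin{proof}[Proof of Proposition~\ref{prop:perm}]
Let $Z$ be the $p\times M$ matrix of the errors, centred at their overall mean, so that $T=ZZ^\top$. Let $\Pi$ be the orthogonal projector onto the vectors of $\R^M$ that are constant on each group and sum to zero. Then $B=Z\Pi Z^\top$, and hence
\[
\Delta=ZAZ^\top,\qquad A=\Pi-\rho(I_M-\mathbf 1\mathbf 1^\top/M).
\]
The matrix $A$ lies in the space $\mathcal H$ of symmetric matrices with zero diagonal and zero row sums, and $\|A\|^2=(q-1)(1-\rho)$. A random assignment amounts to replacing $A$ by $A^\sigma=(A_{\sigma(i)\sigma(k)})\in\mathcal H$, where $\sigma$ is a uniform permutation. In particular, $\E_*A^\sigma=0$.

Put $s=\|A\|^2/\{M(M-1)\}$, and let $i\ne k$ and $i'\ne k'$. Because the row sums vanish, $\E_*[A^\sigma_{ik}A^\sigma_{i'k'}]$ equals
\[
s,\qquad -\frac{s}{M-2},\qquad \frac{2s}{(M-2)(M-3)},
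\]
according as $\{i,k\}$ and $\{i',k'\}$ have two, one or no elements in common. For $K\in\mathcal H$, the sums of $K_{ik}K_{i'k'}$ over these three patterns are $2\|K\|^2$, $-4\|K\|^2$ and $2\|K\|^2$. Thus
\[
\E_*\langle A^\sigma,K\rangle^2=\frac{2\|A\|^2\|K\|^2}{M(M-3)}\qquad(K\in\mathcal H).
\]
By projecting on $\mathcal H$, we get for every symmetric $K$
\begin{equation}\label{eq:permvar}
\E_*\langle A^\sigma,K\rangle^2\le2\rho(1-\rho)\frac{M-1}{M(M-3)}\|K\|^2 .
\end{equation}

For vectors $v,w\in\R^p$, we have $v^\top\Delta w=\langle A,K\rangle$ with $K=Z^\top(vw^\top+wv^\top)Z/2$. Here
\[
2\|K\|^2=(v^\top Tv)(w^\top Tw)+(v^\top Tw)^2 .
\]
Sum \eqref{eq:permvar} over the columns $v$ of $\Omega^{1/2}$ and the columns $w$ of $I_p$. This proves $(i)$.

For $(ii)$, take $K=Z^\top QZ$, for which $\|K\|\le\tr(QT)$. Since $M\ge8$, \eqref{eq:permvar} gives the first bound. The second bound follows from it, because $3/M\le\rho$.

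For $(iii)$, relabelling by a permutation $\sigma$ turns $\langle F_1,e\rangle$ into $\sum_j(e^\top F_1)_{\sigma(j)j}$. The $q\times q$ array $e^\top F_1$ has zero row and column sums. Such permutation sums have mean zero, and the covariance of two of them is the inner product of the arrays divided by $q-1$ \citep{Hoeffding}. This proves $(iii)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
Since $\|T\|_\Omega^2\le\tr T\,\tr(\Omega T)$, we have $\alpha\le\E\tr(\Omega T)<\infty$. By the Cauchy--Schwarz inequality,
\[
(M-1)^2\tr\Xi=\|\E T\|_\Omega^2\le\alpha\,\E D .
\]
This gives the lower bound on $\alpha$.

Let $(a_i,b_i)$, $i\le M$, be independent copies of a square integrable pair of real random variables. By the Cauchy--Binet formula, the determinant of their centred sum of squares and products is $M^{-1}$ times a sum of $\binom M3$ squared determinants, each with rows of the form $(1,a_i,b_i)$. Its expectation is therefore $(M-1)(M-2)$ times the determinant of the covariance matrix of the pair. This is at most
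\[
\tfrac14(M-1)(M-2)\,\E[(a_1-a_2)^2(b_3-b_4)^2].
\]
Number the errors $\epsilon_1,\dots,\epsilon_M$. Let $a$ run over the coordinates of $\Omega^{1/2}\epsilon$, and $b$ over those of $\epsilon$. Put
\[
U_1=\tr T\,\tr(\Omega T)-\|T\|_\Omega^2\ge0,\qquad
U_2=\tfrac14(M-1)(M-2)\|\epsilon_1-\epsilon_2\|_\Omega^2\|\epsilon_3-\epsilon_4\|^2 .
\]
Summation shows that $U_1$ has expectation at most that of $U_2$ under every product of $M$ identical square integrable laws, with $\Omega$ held fixed.

Now
\[
\frac1D=\int_0^\infty\!\!\int_{\R^p}\exp(-st^2)\Big(\frac{sM}{\pi}\Big)^{p/2}\prod_{i=1}^M\exp(-s\|\epsilon_i-z\|^2)\,dz\,ds .
\]
So the law of the errors, weighted by $1/D$, is a mixture of such products. By Tonelli's theorem, $\E[U_1/D]\le\E[U_2/D]$.

Let $h'$ be the centred sum of squares of $\epsilon_3,\dots,\epsilon_M$. Then $h'\le\tr T$, and $h'$ is independent of $(\epsilon_1,\epsilon_2)$. By symmetry and Jensen's inequality,
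\[
\E\frac{\|\epsilon_3-\epsilon_4\|^2}{t^2+h'}=\frac2{M-3}\,\E\frac{h'}{t^2+h'}\le\frac{2\tr\Xi}{t^2+(M-3)\tr\Xi}.
\]
Since $\E\|\epsilon_1-\epsilon_2\|_\Omega^2=2p$, we conclude that
\[
\E[U_1/D]\le\frac{p(M-1)(M-2)\tr\Xi}{t^2+(M-3)\tr\Xi}\le p\,\frac{M-2}{M-3}\,\alpha .
\]
This completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bessel}]
The coordinates of $\Omega^{1/2}z$ are orthonormal in $L^2$. Apply Bessel's inequality to each coordinate of $F$, and sum.
\end{proof}

\section{On the derivation of the main results}\label{sec:appB}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $(\beta_i,v_i)$ be as in the statement. Let $\zeta_1,\dots,\zeta_M$ be independent $\mathcal N_p(0,I_p)$ vectors, independent of these pairs, and put $\xi_i=\sqrt{v_i}\,\zeta_i$. For fixed $\vartheta\in\R^{p\times q}$, $U\in\R^{p\times M}$ and $s>0$, consider the data
\[
W_i=\vartheta_{j(i)}+U\beta_i+s\xi_i .
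\]
They satisfy Assumption~\ref{ass:model} with an error law in $\cP_0$, and with
\[
\theta_j=\vartheta_j+U\bar\beta,\qquad \Xi=U\Gamma U^\top+s^2I_p .
\]
Give $\vartheta$ and $U$ independent standard normal entries. By \eqref{eq:minimax}, the averaged risk is at most $pq$.

\emph{A change of variables.} Let $\beta$ and $\xi$ be the matrices with columns $\beta_i$ and $\xi_i$. The $M\times M$ matrix $\beta$ is almost surely invertible. In the averaged risk, replace the variable $U$ by $V=U+s\xi\beta^{-1}$. The data then take the form \eqref{eq:artificial}, which does not involve $s$. The normal density of $U$ becomes $\varphi(V-s\xi\beta^{-1})$, which tends to $\varphi(V)$ as $s\downarrow0$.

Let $L_s$ be the loss of $\delta$, computed with $U=V-s\xi\beta^{-1}$. By Fatou's lemma along a sequence $s\downarrow0$,
\begin{equation}\label{eq:fatou}
\E\big[\liminf L_s\big]\le pq,
\end{equation}
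where $V$ is now standard normal and independent of $(\vartheta,\beta,v,\zeta)$.

\emph{The form of the estimator.} Let $Q_U$ be the orthogonal projector onto the orthogonal complement of the range of $U$. Then $\Xi^{-1}\succeq s^{-2}Q_U$. Also $Q_U\to Q_V$, because $V$ has full column rank almost surely. Since $X_j-\vartheta_j$ lies in the range of $V$,
\[
Q_U(\delta_j-\theta_j)\to Q_V(\delta_j-X_j).
\]
By \eqref{eq:fatou}, this limit vanishes almost surely. Thus $\delta_j-X_j$ lies in the range of $V$, which equals
\[
\mathcal V+\operatorname{span}\{X_l-\vartheta_l:1\le l\le q\},\qquad \mathcal V=\operatorname{span}\{W_i-X_{j(i)}:1\le i\le M\}.
\]
The data and $\vartheta$ have an everywhere positive joint density. So for almost all data, this inclusion holds for almost all $\vartheta$.

The quotient $\R^p/\mathcal V$ has dimension at least $p-(M-q)>q$. In this quotient, a fixed nonzero vector belongs to the span of $q$ others only for a null set of choices of those others. Hence $\delta_j-X_j\in\mathcal V$ almost everywhere, which gives \eqref{eq:weights}. The weights are unique and Borel on the set where the $W_i$ are linearly independent, and this set has full measure.

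\emph{The limiting loss.} By \eqref{eq:weights}, $\delta_j-\theta_j=Ua_j+sw_j$, where
\[
a_j=\sum_i\gamma_{ij}(\beta_i-\bar\beta),\qquad w_j=\sum_i\gamma_{ij}\xi_i .
\]
Neither $a_j$ nor $w_j$ depends on $s$. Decompose $w_j$ along the range of $U$ and its orthogonal complement, and use $U^\top\Xi^{-1}U=\{\Gamma+s^2(U^\top U)^{-1}\}^{-1}$. This gives
\[
L_s\to N\sum_j\big\{\|Q_Vw_j\|^2+\|a_j\|_{\Gamma^{-1}}^2\big\}.
\]
The $\zeta_i$ are independent of $(V,\gamma,v)$, and $Q_V$ has rank $p-M$. Averaging over the $\zeta_i$ therefore turns $\sum_j\|Q_Vw_j\|^2$ into $(p-M)\sum_iv_i\|\gamma_i\|^2$. Substitution in \eqref{eq:fatou} proves \eqref{eq:star}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
The $d$ columns $e_j$ of $e$ are independent, with mean zero and covariance $\Xi$. They satisfy \eqref{eq:class} because $\kappa\ge3$. Hence
\[
\E\|e\|^2=d,\qquad \E\|e\|^4\le\kappa d^2,\qquad \E\|e\|^3\le\sqrt\kappa\,d^{3/2}.
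\]
At a point $z$, put $n(z)=(\|z\|^2+\lambda)^{1/2}$. Then $\|f(z)\|\le\min\{1/n(z),\,1/(2\sqrt\lambda)\}$. The first two derivatives of $f$ at $z$ have operator norms at most $n(z)^{-2}$ and $Cn(z)^{-3}$.

If $\|e\|\le\sqrt D/2$, then $n\ge\sqrt D/2$ on the segment from $\vartheta$ to $x$, and we use Taylor's formula. If $\|e\|>\sqrt D/2$, we bound each term separately. In both cases,
\begin{align}
\|f(x)-f(\vartheta)\|&\le\frac{4\|e\|}{D}+\frac{4\|e\|^2}{D\sqrt\lambda},\label{eq:lip}\\
|\langle e,f(x)-f(\vartheta)-f'(\vartheta)e\rangle|&\le\frac{C\|e\|^3}{D\sqrt\lambda}.\label{eq:taylor}
\end{align}

$(i)$ We have $\tr F=\E\langle e,f(x)\rangle$ and $\E\langle e,f(\vartheta)\rangle=0$. Moreover,
\[
\E\langle e,f'(\vartheta)e\rangle=\frac dD-\frac{2\tr(\vartheta^\top\Xi\vartheta)}{D^2}\ge\frac{d-2/r}{D}\ge\frac d{3D}.
\]
Now apply \eqref{eq:taylor}.

$(ii)$ Let $f_j$ be column $j$ of $f$. Then $F=\sum_j\E[e_j\{f_j(x)-f_j(\vartheta)\}^\top]$. By Proposition~\ref{prop:bessel} and the Cauchy--Schwarz inequality,
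\[
\|F\|_\Omega\le\sqrt d\,\{\E\|f(x)-f(\vartheta)\|^2\}^{1/2}.
\]
The first bound follows from \eqref{eq:lip}. The second follows in the same way, without subtracting $f(\vartheta)$.

$(iii)$ We always have $\|f(x)\|^2\le1/\lambda$. Further, $\|f(x)\|^2\le4/D$ unless $\|e\|>\sqrt D/2$, and that event has probability at most $4d/D$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\mathbb B$ be the open unit ball of $\R^p$. For an integer $\ell\ge1$ and $\lambda\in\R^p$, consider the log-concave density
\[
f_\lambda(w)=\exp\{\lambda^\top w-\psi(\lambda)\}\,(1-\|w\|^2)^\ell,\qquad w\in\mathbb B .
\]
Its mean is $\theta=\nabla\psi(\lambda)$ and its covariance is $\Xi=\nabla^2\psi(\lambda)$. The map $\lambda\mapsto\theta$ is a diffeomorphism from $\R^p$ onto $\mathbb B$ \citep[Chapter~3]{Brown}.

\emph{Step 1: for $\ell$ large, all these laws, once centred, belong to $\mathcal Q$.} Let $w_0$ be the mode, and put $\sigma=1-\|w_0\|^2$, so that $\lambda=2\ell w_0/\sigma$. Put
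\[
K=\ell\Big(\frac{2I_p}{\sigma}+\frac{4w_0w_0^\top}{\sigma^2}\Big),\qquad w=w_0+K^{-1/2}z,\qquad
s_1=\frac{2w_0^\top K^{-1/2}z}{\sigma},\qquad s_2=\frac{\|K^{-1/2}z\|^2}{\sigma}.
\]
Then $\ell(s_1^2+2s_2)=\|z\|^2$, and
\[
\log\{f_\lambda(w)/f_\lambda(w_0)\}=\ell\{s_1+\log(1-s_1-s_2)\}.
\]
As $\ell\to\infty$, the right side tends to $-\|z\|^2/2$, uniformly in $\lambda$ and in $z$ on compact sets. It is concave in $z$, so for large $\ell$ it is at most $-\|z\|/4$ when $\|z\|\ge1$.

By dominated convergence, the law of $z$ tends to $\mathcal N_p(0,I_p)$ in total variation and in all moments, uniformly in $\lambda$. So the kurtosis in every direction tends to $3$, and $\Xi=K^{-1/2}\{I_p+o(1)\}K^{-1/2}$. The largest eigenvalue of $K^{-1}$ has multiplicity at least $p-1$. Hence the effective rank is at least $(p-1)\{1-o(1)\}$. This proves the claim, and we fix such an $\ell$.

\emph{Step 2: $X$ is the unique Bayes estimator for the uniform prior on $\theta\in\mathbb B$.} Fix data in $\mathbb B^N$, and let $\mathcal L=\prod_if_\lambda(W^{(i)})$. Since $X\in\mathbb B$, the likelihood $\mathcal L$ decays exponentially in $\|\lambda\|$. As a function of $\theta$, it therefore vanishes at the boundary of $\mathbb B$. Also,
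\[
\nabla_\theta\mathcal L=N\Xi^{-1}(X-\theta)\mathcal L .
\]
This gradient is integrable over $\mathbb B$, because $d\theta=\det(\Xi)\,d\lambda$ and $\det(\Xi)\,\Xi^{-1}$ is bounded. Integrating along coordinate lines, we get
\[
\int_{\mathbb B}\Xi^{-1}(X-\theta)\,\mathcal L\,d\theta=0 .
\]
The integrated risks of $\delta$ and $X$ are finite. By the Cauchy--Schwarz inequality and Fubini's theorem, the cross term in the risk of $\delta$ integrates to zero. Therefore
\[
0\ge\int_{\mathbb B}\{\cR(\delta)-\cR(X)\}\,d\theta=N\int_{\mathbb B}\E\|\delta-X\|_\Omega^2\,d\theta .
\]
Hence $\delta=X$ almost everywhere on $\mathbb B^N$. The class $\mathcal Q$ is invariant under dilations, so the same argument applies to centred balls of every radius. This completes the proof.
\end{proof}

\end{document}
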